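\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PoF}{\mathrm{PoF}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\argmax}{\operatorname*{argmax}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tZ}{\widetilde Z}

\title{The Price of Controlling Discrimination in Online Ad Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ad auction can deliver a job or housing ad to a skewed audience even when the advertiser did not ask for one. The revenue-optimal way to prevent this is known, but its cost has been assessed mainly by experiments that need the advertisers' bids. We show that the cost is controlled by the skew itself. Let $I$ be the mutual information between the ad that Myerson's auction shows and the user's sensitive type, with types weighted by revenue. If values are independent and have log-concave densities, then a truthful auction gives every ad an exactly representative audience and keeps a $1-5I$ fraction of the optimal revenue. The bound does not depend on the number of advertisers, the number of types, or any parameter of the distributions, and it can be evaluated without seeing a bid. It extends to arbitrary coverage constraints and, with a larger absolute constant, to position auctions and all downward-closed page formats. We also bound the utility that advertisers lose. The constant $5$ cannot be lowered below $2$, and log-concavity matters: for monotone hazard rates the worst-case loss is $\Theta(\sqrt I)$, and for regular distributions nearly all revenue can be lost as $I\to0$.
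\end{abstract}

\section{Introduction}

Auctions decide who sees online ads for jobs, housing and credit. Field experiments show that these ads can reach demographically skewed audiences even when their targeting is neutral \cite{LT,Ali}. One cause is competition. When retailers bid heavily for women, a job ad that bids the same for everyone is shown mostly to men.

Celis, Mehrotra and Vishnoi \cite{CMV} proposed that the platform constrain the composition of each advertiser's audience. In their model there are $n$ advertisers and $m$ types of users, and the optimal constrained auction adds a shift to each virtual value in Myerson's auction \cite{Mye}. On a Yahoo!\ dataset they found that exact fairness cost under $5\%$ of the revenue and changed advertisers' reach very little. They concluded that fairness and revenue need not conflict, and listed advertisers' losses and multiple ad slots among their open directions.

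When is that conclusion true? A regulator who sees a modest disparity needs to know whether removing it could be expensive. The regulator may observe which ads were shown to whom, but usually does not know the bid distributions, and so cannot solve the constrained problem.

There is reason to hope that delivery statistics are enough. Suppose that fairness requires moving a $\delta$ fraction of the impressions between two advertisers. If we can pick impressions on which the two are within $O(\delta)$ of a tie, the loss is $O(\delta^2)$. However, a market may have thousands of advertisers, bidding on very different scales, most of whom rarely win. It is not clear that those who must give up impressions are ever nearly tied with those who must receive them. Serving an unwanted user may also be very costly, since virtual values can be arbitrarily negative.

\subsection*{Our Contributions}

We prove that log-concave values always supply enough near-ties. If Myerson's auction has winner distribution $q$, then any other winner distribution $s$ can be implemented truthfully at a relative revenue loss of at most $5\,\KL(q\|s)$ (Theorem~\ref{thm:main}). Consequently,
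\[
\frac{\text{revenue of the best exactly fair auction}}{\text{revenue of the best auction}}\ \ge\ 1-5\,I(\text{ad};\text{type}).
\]
Thus the price of fairness is quadratic in a small disparity, uniformly over all such markets. The same theorem bounds the price of every constraint in the framework of \cite{CMV}, and gives a fair auction that leaves every advertiser's reach unchanged (Corollary~\ref{cor}).

We then show that, at revenue cost $O(I)$, the advertisers' total loss of utility can be kept to an $O(\sqrt I)$ fraction of the revenue (Theorem~\ref{thm:adv}). A different argument extends the $O(I)$ bound to pages with many ads (Theorem~\ref{thm:multi}). Finally, we show that the main bound is optimal up to a factor of $5/2$ (Theorem~\ref{thm:tight}), and determine what happens for the two standard larger classes of distributions (Theorem~\ref{thm:beyond}).

\section{Our Model}

\subsection{Preliminaries}

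A user has type $j\in[m]$ with probability $p_j>0$, and the platform observes the type. On each type, an advertiser either does not bid and has value $0$, or has a value with finite mean and a positive density $f$ on an interval in $[0,\infty)$. Values are independent given the type, and every type has a bidder. An \emph{outcome} is the set of ads shown. The family $\Omega$ of feasible outcomes is downward closed. With one slot we write $\Omega=\{0,1,\dots,n\}$, where $0$ means that no ad is shown.

Let $G$ be the distribution function of a value and $\bar G=1-G$. The \emph{virtual value} is $\phi(v)=v-\bar G(v)/f(v)$. The distribution is \emph{regular} if $\phi$ is nondecreasing, \emph{MHR} if the hazard rate $f/\bar G$ is nondecreasing, and \emph{log-concave} if $\ln f$ is concave. Each class contains the next \cite{BB}. Uniform, exponential and truncated Gaussian distributions are log-concave.

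\paragraph{Myerson's Mechanism.}
We use the following facts from \cite{Mye}. An allocation rule $x$ can be implemented truthfully if and only if each $x_i$ is nondecreasing in $v_i$. With the largest individually rational payments, the expected revenue is $\E\sum_i\phi_i(v_i)x_i$, and bidder $i$ has expected utility $\E[x_i\bar G_i(v_i)/f_i(v_i)]$. In particular $\E\phi(v)\ge0$. Myerson's mechanism picks the outcome of largest total virtual value, and is optimal for regular distributions.

For an MHR distribution let $v^*=\inf\{v:\phi(v)>0\}$ be the reserve price. The hazard rate is at least $1/v^*$ above $v^*$, and at most $1/v^*$ below it. Hence $\bar G(v^*)\ge1/e$, and
\begin{equation}\label{eq:mhr}
\bar G(v)/f(v)\ \le\ v^*\ \le\ e\,\E[\phi^+]\qquad\text{for }v>v^*.
\end{equation}
Throughout, $x^+=\max(x,0)$, $x^-=\max(-x,0)$ and $\KL(q\|s)=\sum_\omega q_\omega\ln(q_\omega/s_\omega)$.

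\subsection{Fairness Constraints}

Following \cite{CMV}, the \emph{coverage} of advertiser $i$ on type $j$ is $p_j\Pr[i\text{ is shown}\mid j]$. Its \emph{reach} is the sum of its coverages. The \emph{$(\ell,u)$-fairness constraints} require each coverage to be between $\ell_{ij}$ and $u_{ij}$ times the reach. \emph{Parity} is the case $\ell_{ij}=u_{ij}=p_j$, in which the probability of seeing an ad does not depend on the user's type.

Let $\OPT$ be the revenue of Myerson's mechanism. The \emph{price} of a set of constraints is the smallest fraction of $\OPT$ lost by a truthful mechanism that satisfies them. We write $\PoF$ for the price of parity.

\subsection{Measuring Discrimination}

On type $j$, let $q_j$ be the law of Myerson's outcome and $W_j$ its expected revenue per user. Then $r_j=p_jW_j/\OPT$ is the share of revenue that comes from type $j$. For target laws $s=(s_1,\dots,s_m)$ on $\Omega$, define
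\[
\Delta(s)=\sum_j r_j\KL(q_j\|s_j),\qquad \bar q=\sum_jr_jq_j,\qquad I=\sum_jr_j\KL(q_j\|\bar q).
\]
So $I$ is the mutual information between the outcome and a type drawn from $r$. These quantities depend only on delivery frequencies and revenue shares.

\section{Other Related Work}

\paragraph{Fair advertising.}
The closest earlier estimate is the Lipschitz bound on revenue as a function of coverage in \cite{CMV}. It is linear in the change of coverage. Its constant involves $n^2$, the inverse of the smallest coverage, and upper and lower bounds on the densities. Nasr and Tschantz \cite{NT} design bidding strategies under parity constraints, and Baumann et al.\ \cite{Bau} study the cost of fair delivery by simulation. For individual fairness, \cite{CJ,CRS} compare fair auctions with the optimal welfare. That notion asks for similar allocations when bids are similar, and does not require representative audiences.

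\paragraph{Parity in pricing and classification.}
With one advertiser, parity is the demand fairness of Cohen, Elmachtoub and Lei \cite{CEL}. In classification, the cost of parity is the value of a Wasserstein barycenter problem \cite{XYZ}, which requires the full distribution of scores. Mutual information was used to measure discrimination by Kamishima et al.\ \cite{Kam}. Our bound resembles that of Barron and Cover \cite{BC} on the value of side information to an investor, although the proofs are unrelated.

\paragraph{Discrete choice and optimal transport.}
Prescribing the winner distribution is a semi-discrete transport problem, and the duality in Lemma~\ref{lem:shift} is standard \cite{Fos,KMT}. For Gumbel scores with a common scale, the cost is exactly that scale times $\KL(s\|q)$; see \cite{Fos}. Strong convexity of the transport dual was proved in \cite{KMT} using a Cheeger inequality, and in \cite{DM,Del} using the Brascamp--Lieb and Pr\'ekopa--Leindler inequalities. These estimates concern compactly supported scores, and their constants depend on the support and the density. Virtual values of log-concave distributions need not be bounded or log-concave, and we need a constant that depends on revenue alone.

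We borrow the idea of passing from a one-dimensional isoperimetric inequality to product measures from Bobkov and Houdr\'e \cite{BH}. Lemma~\ref{lem:ties} is modeled on three-set inequalities such as that of \cite{KLS}.

\section{Theoretical Results}

Our main result prices an arbitrary change in who sees which ad.

\begin{theorem}\label{thm:main}
\textbf{(The price of fairness is at most five times the information).}
Suppose there is one slot and the values are log-concave. For all target laws $s_1,\dots,s_m$, there is a truthful mechanism whose outcome on each type $j$ has law $s_j$ and whose revenue is at least $(1-5\Delta(s))\OPT$. In particular, $\PoF\le5I$.
\end{theorem}

The proof is in Section~\ref{sec:main}. Its key step is Lemma~\ref{lem:ties}: if each rival's virtual value is raised, an advertiser's share falls at a rate governed by the share-weighted average of the raises. Small shifts therefore suffice to move the shares, and so moving them is cheap.

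\begin{corollary}\label{cor}
\textbf{(Other constraints).} In the setting of Theorem~\ref{thm:main}:
\begin{enumerate}
\item The price of any $(\ell,u)$-fairness constraints is at most $5\min_s\Delta(s)$, over the targets that satisfy them. This is a convex program that does not involve bids.
\item The price of parity for a set $P$ of protected advertisers is at most $5I_P$, where $I_P$ is computed like $I$ after merging all outcomes outside $P$.
\item Parity can be achieved with every advertiser's reach unchanged, at a revenue loss of at most $5I'\max_jW_j$. Here $I'$ is computed like $I$ with $p$ in place of $r$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim is immediate. For the second, let $s_j$ agree with $\bar q$ on $P$ and be proportional to $q_j$ outside $P$. If $q_j(P)=1$, put the remaining mass on $0$. Then $\Delta(s)=I_P$. For the third, take every $s_j$ equal to $\sum_kp_kq_k$.
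\end{proof}

For example, suppose that men and women account for equal traffic and revenue, that job ads fill $10\%$ of the slots, and that each job ad's audience is $70\%$ male. Then $I_P<0.0092$. Parity for all job ads costs at most $4.6\%$ of the revenue, whatever the advertisers' log-concave distributions are.

Next we consider the advertisers. Let $U_{ij}$ be the expected utility of advertiser $i$ from a user of type $j$ under Myerson's mechanism.

\begin{theorem}\label{thm:adv}
\textbf{(Advertisers lose little).}
In the setting of Theorem~\ref{thm:main}, the targets can be met by a truthful mechanism with revenue at least $(1-11\Delta(s))\OPT$ and the following two properties. On type $j$, it takes the slot away from Myerson's winner with probability at most $11\sqrt{\KL(q_j\|s_j)}$. Its utilities $U'_{ij}$ satisfy
\[
\sum_{i,j}p_j\,(U_{ij}-U'_{ij})^+\ \le\ 30\sqrt{\Delta(s)}\cdot\OPT .
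\]
\end{theorem}

The next theorem allows many ads per page. Here $I$ measures the information that the whole page carries about the type.

\begin{theorem}\label{thm:multi}
\textbf{(Many slots).}
There is an absolute constant $C$ such that Theorem~\ref{thm:main} holds for every downward-closed $\Omega$ with $C$ in place of $5$. For position auctions with log-concave values, parity of expected views has price at most $CI$.
\end{theorem}

The last two theorems examine the constant, the measure of discrimination, and the assumption on the distributions.

\begin{theorem}\label{thm:tight}
\textbf{(Tightness).} Consider one advertiser with log-concave values.
\begin{enumerate}
\item There are two-type instances with $I\to0$ and $\PoF=(2+o(1))I$.
\item Fix any $p$ and any positive $c_1,\dots,c_m$, not all equal. As $\varepsilon\to0$, there are instances with $q_j(0)=(c_j+o(1))\varepsilon$ and $\PoF=(1+o(1))I$.
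\end{enumerate}
\end{theorem}

The second part shows that the logarithm in $I$ is needed. For small $\delta$, take $p=(\delta,1-\delta)$ and $c=(1,\delta)$. The price has order $\varepsilon\delta\ln(1/\delta)$, while the average squared Hellinger distance from $q_j$ to $\bar q$ is $O(\varepsilon\delta)$.

\begin{theorem}\label{thm:beyond}
\textbf{(Beyond log-concavity).} Suppose there is one slot.
\begin{enumerate}
\item For MHR values $\PoF\le4\sqrt I$, and there are instances with $I\to0$ and $\PoF=\Theta(\sqrt I)$.
\item For regular values there are instances with $I\to0$ and $\PoF\to1$.
\end{enumerate}
\end{theorem}

\section{Our Mechanism}\label{sec:mech}

Theorems~\ref{thm:main}, \ref{thm:adv} and \ref{thm:multi} are proved one type at a time. So we fix a type, drop the index $j$, and put $K=\KL(q\|s)$. We assume $K<\infty$, since any target can be met by giving outcomes away.

We may also assume that every advertiser bids. Otherwise, delete the non-bidders from each outcome and implement the resulting marginal of $s$. Then add non-bidders back, free of charge, according to the conditional law under $s$. Deletion leaves $q$ unchanged and cannot increase $K$.

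Write $X_i=\phi_i(v_i)$ and $X(\omega)=\sum_{i\in\omega}X_i$. With one slot, put $X_0=0$. Let $w$ be Myerson's outcome, so that $w$ has law $q$ and $\E X(w)=W$. Given shifts $z\in(\R\cup\{\infty\})^\Omega$ and $\lambda\ge0$, our mechanism chooses
\[
w'=\argmax_{\omega\in\Omega}\,(Y_\omega-z_\omega),\qquad\text{where }Y_\omega=X(\omega)-\lambda\one[\omega\ne w].
\]
Ties have probability zero and are broken in a fixed order.

For $\lambda=0$ this rule is monotone. With one slot it is the shifted mechanism of \cite{CMV}, with the empty slot as an additional option. We use $\lambda>0$ only with one slot, to discourage changes of winner. The rule is then still monotone: raising $v_i$ can change $w$ only to $i$, so it raises $Y_i$ and raises no other $Y_k$.

Define
\[
Z=z_w,\qquad \tZ=X(w)-\max_\omega(Y_\omega-z_\omega).
\]
Note that $\min_\omega z_\omega\le\tZ\le Z$.

\begin{lemma}\label{lem:shift}
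\textbf{(Choosing the shifts).}
There are shifts $z\ge-W-\lambda$ such that $w'$ has law $s$, $Z$ is almost surely finite, and $\E\tZ=0$. For every $A>W+\lambda$ they satisfy
\begin{equation}\label{eq:rev}
\E Y_{w'}\ \ge\ W-A+e^{-K}\exp\E\ln(A+Z).
\end{equation}
\end{lemma}

\begin{proof}
Put $z=\infty$ outside the support of $s$, which contains the support of $q$. On the support of $s$, consider the convex function $\E\max_\omega(Y_\omega-z_\omega)+\sum_\omega s_\omega z_\omega$. It is unchanged when a constant is added to $z$, and it tends to infinity with $\max z-\min z$. So it has a minimizer. Its gradient is $s$ minus the law of $w'$, and therefore $w'$ has law $s$ at the minimizer.

Add a constant to $z$ so that $\E\max_\omega(Y_\omega-z_\omega)=W$. Then $\E\tZ=0$, and $z_\omega\ge\E Y_\omega-W\ge-\lambda-W$. Finally,
\[
\E Y_{w'}=W-A+\sum_{s_\omega>0}s_\omega(A+z_\omega)\ \ge\ W-A+\sum_{q_\omega>0}q_\omega\cdot\frac{s_\omega}{q_\omega}(A+z_\omega),
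\]
and the weighted AM--GM inequality gives \eqref{eq:rev}.
\end{proof}

Hence, for $\lambda=0$, the revenue loss is at most $A(1-e^{-K})\le AK$ whenever
\begin{equation}\label{eq:goal}
\E\ln(1+Z/A)\ \ge\ 0 .
\end{equation}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\paragraph{Supporting Lemmas.}
We use three lemmas, proved in Sections~\ref{sec:dens}--\ref{sec:gm}. Let $F_i$ be the distribution function of $X_i$ and $\bar F_i=1-F_i$. With $X_i'$ an independent copy of $X_i$, set
\[
\beta_i=2\,\E\max(X_i,X_i',0)=2\int_0^\infty(1-F_i^2).
\]

\begin{lemma}\label{lem:dens}
\textbf{(Virtual values have no gaps).}
If $v_i$ is log-concave, then $X_i$ has a density $\rho_i$ such that, for almost every $y$,
\begin{equation}\label{eq:iso}
(\beta_i+y^-)\,\rho_i(y)\ \ge\ F_i(y)\bar F_i(y).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:ties}
\textbf{(Near-ties are common).}
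Suppose there is one slot and the values are log-concave. Fix $i\in\{0,\dots,n\}$ and numbers $a_k\ge0$ for the outcomes $k\ne i$. With $B=4W$,
\[
\Pr[X_i\ge X_k+a_k\text{ for all }k\ne i]\ \le\ q_i\cdot\frac{B}{B+\sum_{k\ne i}q_ka_k}.
\]
\end{lemma}

\begin{lemma}\label{lem:gm}
\textbf{(A lower bound on the geometric mean).}
Let $Z\ge-c$ take finitely many real values, and let $g(T)=\E(T-Z)^+$. For $B>0$ and $A=B+c$,
\[
\exp\E\ln(A+Z)\ \ge\ B+\int_{-c}^\infty\Pr[Z>T]\,\frac{B}{B+g(T)}\,dT .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\lambda=0$ and the shifts of Lemma~\ref{lem:shift}. If $w=i$ and $\tZ>T$, then $z_i>T$, and $X_i\ge X_k+(T-z_k)^+$ for all $k\ne i$. When $z_i>T$ we have $\sum_{k\ne i}q_k(T-z_k)^+=g(T)$. Summing Lemma~\ref{lem:ties} over these $i$ gives
\begin{equation}\label{eq:tail}
\Pr[\tZ>T]\ \le\ \Pr[Z>T]\,\frac{B}{B+g(T)} .
\end{equation}
Since $\tZ\ge-W$ and $\E\tZ=0$, the left side integrates to $W$ over $[-W,\infty)$. Lemma~\ref{lem:gm} with $c=W$ now gives \eqref{eq:goal} for $A=B+W=5W$. So the loss on type $j$ is at most $5W_j\KL(q_j\|s_j)$. Multiply by $p_j$ and sum over $j$. The choice $s_j=\bar q$ gives parity.
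\end{proof}

\begin{remark}
\textbf{(Welfare).}
The argument also applies to welfare, under the weaker MHR assumption. Take $X_i=v_i$ and let $W$ be the optimal welfare. If $h$ is the hazard rate, then $G(v)=\int_0^vh\bar G\le h(v)\int_0^\infty\bar G$. So \eqref{eq:iso} holds with $\beta_i=\E v_i\le W$, and the proof of Lemma~\ref{lem:ties} gives $B=2W$. Parity therefore costs at most a $3I$ fraction of the welfare, where $I$ is now computed from the second-price auction and its welfare shares.
\end{remark}

\subsubsection{Proof of Lemma~\ref{lem:dens}}\label{sec:dens}

\begin{proof}
Drop the index $i$. In the interior of the support, $\ln f$ is locally Lipschitz, and its derivative $b=f'/f$ exists outside a countable set. Put $\psi=\bar G/f$. Then $\phi=v-\psi$ is locally Lipschitz, with $\phi'=2+b\psi\ge1$. So $X$ has a density, and $\rho(\phi(v))=f(v)/\phi'(v)$ almost everywhere. Outside the range of $\phi$ we have $F\bar F=0$. It thus suffices to show, at each $v$ where $b$ exists, that
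\[
H:=G\psi(2+b\psi)\ \le\ \beta+\phi^- .
\]

\noindent\textbf{Case A: $b\ge0$.}
Log-concavity gives $f(t)\le f(v)e^{b(t-v)}$. Since values are nonnegative, $G\le f\int_0^ve^{-bt}dt$. It follows that $bG\le f$ and $(2+bv)G\le2vf$. The latter uses $(2+x)(1-e^{-x})\le2x$ for $x\ge0$, which is equivalent to $\tanh(x/2)\le x/2$. As $\psi\le v+\phi^-$,
\[
H\ \le\ \psi\big((2+bv)G+bG\phi^-\big)\ \le\ 2v\bar G+\phi^- .
\]
Posting the price $v$ earns $v\bar G\le\E X^+\le\beta/2$, which finishes this case.

\medskip
\noindent\textbf{Case B: $b<0$.}
Let $J(t)=f(\bar G^{-1}(t))$ on $(0,1)$. Its derivative $-b(\bar G^{-1}(t))$ is nonincreasing, so $J$ is concave. Write its tangent at $u=\bar G(v)$ as $L(t)=a_0(1-t)+a_1t$. The tangent has positive slope and $L\ge J>0$, so $0\le a_0<a_1$. Also $f=L(u)$ and $a_0=f+bu$, whence $H=u(1-u)(f+a_0)/f^2$. Substituting $f=a_0(1-u)+a_1u$ verifies the identity
\[
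f^2-u(1-u)(a_0+a_1)(f+a_0)=(a_1^2-a_0^2)u^3+a_0^2(2u-1)^2 .
\]
The right side is nonnegative, so $H\le1/(a_0+a_1)$.

The optimal revenue from two independent copies of the bidder is $\beta/2$, and a second-price auction among them earns $\int_0^\infty\bar G^2$. By the Cauchy--Schwarz inequality,
\[
\frac\beta2\ \ge\ \int_0^\infty\bar G^2\ \ge\ \int_0^1\frac{t^2}{J(t)}\,dt\ \ge\ \frac{\big(\int_0^1t\,dt\big)^2}{\int_0^1L(t)\,dt}=\frac1{2(a_0+a_1)} .
\]
Thus $H\le\beta$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:ties}}

\begin{proof}
\emph{A one-dimensional inequality.} Let $N_k(t)=\Pr[X_k>t,\ X_k\ge0]$. We claim that for $u\le x$ with $x\ge0$,
\begin{equation}\label{eq:1d}
\beta_k\big(F_k(x)-F_k(u)\big)\ \ge\ F_k(u)\int_u^xN_k(t)\,dt .
\end{equation}
For $k=0$ both sides vanish. Let $k\ge1$. On $[u^+,x]$, inequality \eqref{eq:iso} gives $\beta_k\rho_k\ge F_k(u)N_k$. If $u<0$, we must also show that
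\[
\beta_k\big(F_k(0)-F_k(u)\big)\ \ge\ |u|\,F_k(u)\bar F_k(0).
\]
Assume that the right side is positive. By \eqref{eq:iso}, $\ln(F_k/\bar F_k)$ has derivative at least $1/(\beta_k+|t|)$ on $[u,0]$. Hence $F_k(0)\bar F_k(u)\ge(1+|u|/\beta_k)F_k(u)\bar F_k(0)$. Since $F_k(0)\bar F_k(u)-F_k(u)\bar F_k(0)=F_k(0)-F_k(u)$, this proves \eqref{eq:1d}.

\medskip
\emph{Counting narrow wins in two ways.} Let $\mathcal E$ be the event in the lemma and $\pi=\Pr[\mathcal E]$. Call $\{w=i\}\setminus\mathcal E$ a \emph{narrow win}. It has probability $q_i-\pi$. Define the measures
\[
\mu(dx)=\Pr[X_i\in dx]\prod_{l\ne i}F_l(x-a_l),\qquad \nu_k(dy)=\Pr[X_k\in dy]\prod_{l\ne k}F_l(y).
\]
These are the laws of $X_i$ on $\mathcal E$ and of $X_k$ on $\{w=k\}$. They are supported on $[0,\infty)$ and have masses $\pi$ and $q_k$.

First, for $k\ne i$, consider the event that $X_k$ is the largest score other than $X_i$, and $X_k<X_i<X_k+a_k$. Up to null sets, these events are disjoint narrow wins. The $k$th has probability
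\[
\int_{y\ge0}\Pr[X_k\in dy]\,\big(F_i(y+a_k)-F_i(y)\big)\prod_{l\ne i,k}F_l(y).
\]
Apply \eqref{eq:1d} to $F_i$, and use $N_i(t)\ge\mu((t,\infty))$. This gives
\begin{equation}\label{eq:first}
\beta_i(q_i-\pi)\ \ge\ \sum_{k\ne i}\int_0^{a_k}(\mu\otimes\nu_k)\{(x,y):x-y>t\}\,dt .
\end{equation}

Second, for $k\ne i$, consider the event that $X_i-a_k<X_k<X_i$, and $X_l\le X_i-a_l$ for all $l\ne i,k$. These are also disjoint narrow wins. The $k$th has probability
\[
\int_{x\ge0}\Pr[X_i\in dx]\,\big(F_k(x)-F_k(x-a_k)\big)\prod_{l\ne i,k}F_l(x-a_l).
\]
Apply \eqref{eq:1d} to $F_k$, and use $N_k(t)\ge\nu_k((t,\infty))$. This gives
\begin{equation}\label{eq:second}
\big(\max_{k\ne i}\beta_k\big)(q_i-\pi)\ \ge\ \sum_{k\ne i}\int_0^{a_k}(\mu\otimes\nu_k)\{(x,y):x-y<t\}\,dt .
\end{equation}

For almost every $t$, the integrands in \eqref{eq:first} and \eqref{eq:second} add up to $\pi q_k$. Moreover, for $k\ne i$,
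\[
\beta_i+\beta_k=2\int_0^\infty(2-F_i^2-F_k^2)\ \le\ 4\int_0^\infty(1-F_iF_k)=4\,\E\max(X_i,X_k,0)\ \le\ B .
\]
Adding the two inequalities gives $B(q_i-\pi)\ge\pi\sum_{k\ne i}q_ka_k$, which is the claim.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:gm}}\label{sec:gm}

\begin{proof}
For $T\ge-c$ let $\Gamma(T)=\exp\E\ln(A+\min(Z,T))$. Then $\Gamma(-c)=B$, and $\Gamma'(T)=\Pr[Z>T]\,\Gamma(T)/(A+T)$ at all but finitely many points. By the AM--GM inequality and $A+Z\ge B$,
\[
\frac{A+T}{\Gamma(T)}\ \le\ \E\frac{A+T}{A+\min(Z,T)}=1+\E\frac{(T-Z)^+}{A+Z}\ \le\ \frac{B+g(T)}{B}.
\]
So $\Gamma'(T)\ge\Pr[Z>T]\,B/(B+g(T))$. Integrate over $[-c,\infty)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adv}}

\begin{proof}
If $K=0$, use Myerson's mechanism. Otherwise let $\kappa=1-e^{-K}\le\min(1,K)$ and $\lambda=W\sqrt\kappa$, and take the shifts $z\ge-2W$ of Lemma~\ref{lem:shift}. Now $w=i$ and $\tZ>T$ imply $z_i>T$ and $X_i\ge X_k+(T-\lambda-z_k)^+$ for all $k\ne i$. So \eqref{eq:tail} holds with $g(T-\lambda)$ in place of $g(T)$. We claim that
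\begin{equation}\label{eq:delay}
\frac{B}{B+g(T-\lambda)}\ \le\ \frac{2B}{2B+g(T)}+\frac{g(T)-g(T-\lambda)}{B}\,\one[g(T)<2\lambda].
\end{equation}
This is clear if $g(T-\lambda)\ge g(T)/2$. Otherwise $g(T)<2(g(T)-g(T-\lambda))\le2\lambda$, because $g$ is $1$-Lipschitz. The last term is then at least $g(T)/(2B)$, so the right side is at least $1$.

Choose $T_0$ with $g(T_0)=2\lambda$. The last term of \eqref{eq:delay} integrates to $B^{-1}\int_{T_0-\lambda}^{T_0}g\le2\lambda^2/B=W\kappa/2$. Therefore
\[
2W=\int_{-2W}^\infty\Pr[\tZ>T]\,dT\ \le\ \int_{-2W}^\infty\Pr[Z>T]\frac{2B}{2B+g(T)}\,dT+\frac{W\kappa}2 .
\]
Apply Lemma~\ref{lem:gm} with $2B$ in place of $B$, $c=2W$ and $A=10W$. It gives $\exp\E\ln(A+Z)\ge A-W\kappa/2$. By \eqref{eq:rev},
\[
\big(W-\E X(w')\big)+\lambda\Pr[w'\ne w]\ \le\ 11W\kappa .
\]
Both terms on the left are nonnegative. So the revenue loss is at most $11WK$, and $\Pr[w'\ne w]\le11\sqrt K$.

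By Myerson's formula for utility and \eqref{eq:mhr}, advertiser $i$ loses at most
\[
\E\Big[\one[w=i\ne w']\,\frac{\bar G_i(v_i)}{f_i(v_i)}\Big]\ \le\ eW\Pr[w=i\ne w'].
\]
These bounds sum to at most $30W\sqrt K$. Average over types and use $\sum_jr_j\sqrt{\KL(q_j\|s_j)}\le\sqrt{\Delta(s)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:multi}}

\paragraph{Supporting Lemma.}
With many slots, two outcomes can differ in several advertisers, and the counting in Lemma~\ref{lem:ties} no longer applies. We use the following lemma instead. For $\theta:\Omega\to\R$ and $t\ge0$, let $w_t=\argmax_\omega(X(\omega)-t\theta(\omega))$.

\begin{lemma}\label{lem:var}
\textbf{(Outcomes respond to shifts).} Let $\Omega$ be downward closed and the values log-concave.
\begin{enumerate}
\item If $\theta=\one_{\mathcal A}$ with $q(\mathcal A)\le1/2$, then $\Pr[w_t\in\mathcal A]\le16Wq(\mathcal A)/t$ for all $t>0$.
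\item If $\max\theta-\min\theta\le L$, then $\Var\theta(w)\le(16W+8L)\,\mathcal G$, where
\[
\mathcal G=\E\big[\max_\omega(X(\omega)-\theta(\omega))-X(w)+\theta(w)\big]\ \ge\ 0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Scale so that $W=1$. Take $\lambda=0$ and the shifts $z\ge-1$ of Lemma~\ref{lem:shift}. Let $D=720$ and $A=20D$. We prove \eqref{eq:goal}, which gives the theorem with $C=A$. Put $\theta=\min(z,D)$ and
\[
\bar\theta=\E\theta(w),\qquad V=\E\theta(w)^2,\qquad \xi=\E(\tZ-D)^+,\qquad \Lambda=\E\ln^+(Z/D),
\]
where $\ln^+x=\ln\max(x,1)$. The function $x\mapsto A\ln(1+x/A)$ is at least $x-x^2/A$ on $[-1,D]$, and has derivative at least $D/(2x)$ for $x\ge D$. Hence
\begin{equation}\label{eq:log}
A\,\E\ln(1+Z/A)\ \ge\ \bar\theta-\frac V{20D}+\frac D2\Lambda .
\end{equation}
If $\Pr[Z>D/2]>1/2$, then $\bar\theta\ge D/4-1/2$ and $V\le D^2$, so the right side is positive. Assume from now on that $\Pr[Z>D/2]\le1/2$.

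We have $X(w)-\max_\omega(X(\omega)-\theta(\omega))=\min(\tZ,D)$, whose mean is $-\xi$. Thus $\mathcal G=\bar\theta+\xi\ge0$, and so $\bar\theta^2\le D|\bar\theta|\le D(\bar\theta+2\xi)$. The second part of Lemma~\ref{lem:var}, with $L=D+1$, gives
\begin{equation}\label{eq:V}
V\ \le\ 9D(\bar\theta+\xi)+D(\bar\theta+2\xi)=10D\bar\theta+11D\xi .
\end{equation}

For $T\ge D$ let $\mathcal A=\{\omega:z_\omega>T/2\}$. If $\tZ>T$, then $X(w)-T/2>X(\omega)$ for every $\omega\notin\mathcal A$. The first part of the lemma, with $t=T/2$, therefore gives $\Pr[\tZ>T]\le32\Pr[Z>T/2]/T$. Integrating and using $\ln x\le x^2/4$,
\[
\xi\ \le\ 32\,\E\ln^+(2Z/D)=32\,\E\ln^+(2\theta(w)/D)+32\Lambda\ \le\ 32V/D^2+32\Lambda .
\]
With \eqref{eq:V}, this yields
\[
\bar\theta\ \ge\ \frac V{10D}-\frac{36V}{D^2}-36\Lambda=\frac V{20D}-36\Lambda .
\]
So the right side of \eqref{eq:log} is nonnegative.

\medskip
\emph{Position auctions.} Let the slots be viewed with probabilities $c_1\ge\dots\ge c_n\ge c_{n+1}=0$, and let values be per view. Myerson's outcome is the list of advertisers with positive virtual value, in decreasing order. Its first $l$ entries form Myerson's outcome for $\Omega_l=\{\omega:|\omega|\le l\}$. Hence $W_j=\sum_l(c_l-c_{l+1})W_j^{(l)}$, where $W_j^{(l)}$ is the optimal revenue for $\Omega_l$.

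For each $l$, apply the result above with the law of the first $l$ entries under $\bar q$ as the target. We obtain a monotone rule $x^{(l)}$ that satisfies parity. By data processing, it loses at most $CW_j^{(l)}\KL(q_j\|\bar q)$ on type $j$. The rule $x=\sum_l(c_l-c_{l+1})x^{(l)}$ is then monotone, satisfies parity, and loses at most $CI\cdot\OPT$.

It remains to check that $x$ is feasible. Any $k$ coordinates of $x$ sum to at most $c_1+\dots+c_k$. A nonnegative vector with this property is the image of $c$ under a convex combination of partial permutation matrices \cite[Section 2.C]{MOA}. So a lottery over slot assignments implements $x$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:var}}

\begin{proof}
Almost surely, $w_t$ changes at finitely many times, which we call \emph{switches}, and $\theta(w_t)$ drops at each of them. Let $M(t)=\E\theta(w_t)$.

Fix an advertiser $i$ that belongs to some outcome, and condition on the other virtual values. Let
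\[
h_0(t)=\max_{\omega\not\ni i}\big(X(\omega)-t\theta(\omega)\big),\qquad h_1(t)=\max_{\omega\ni i}\big(X(\omega\setminus\{i\})-t\theta(\omega)\big),\qquad\tau=h_0-h_1 .
\]
Consider an open interval on which $h_0$ and $h_1$ are both affine. There $\theta(w_t)$ equals $-h_1'$ if $X_i>\tau(t)$, and $-h_0'$ if $X_i<\tau(t)$. By \eqref{eq:iso}, its conditional variance is
\[
F_i(\tau)\bar F_i(\tau)\,(\tau')^2\ \le\ (\beta_i+\tau^-)\,\rho_i(\tau)\,(\tau')^2
\]
for almost every $t$. If $\tau'\ne0$, a time with $\tau(t)=X_i$ is a switch at which $i$ enters or leaves, and the drop there is $|\tau'|$. Multiply the right side by any measurable $\gamma(t)\ge0$, integrate, and substitute $y=\tau(t)$. The result is the expectation over $X_i$ of $\gamma(t)(\beta_i+X_i^-)$ times the drop at this switch, counted as zero if there is none in the interval.

The Efron--Stein inequality \cite{ES,Ste} states that the variance of a function of independent variables is at most the sum, over the variables, of its expected variance conditional on all the others. Summing over intervals and advertisers therefore gives
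\begin{equation}\label{eq:flux}
\int_0^\infty\gamma(t)\Var\theta(w_t)\,dt\ \le\ \E\sum_{\text{switches }\omega\to\omega'\text{ at }t}\gamma(t)\big(\theta(\omega)-\theta(\omega')\big)\sum_{i\in\omega\triangle\omega'}(\beta_i+X_i^-).
\end{equation}

Deleting the advertisers with $X_i<0$ from an outcome $\omega$ leaves a feasible outcome. This has two consequences. First, $\sum_{i\in\omega}\beta_i\le4\sum_{i\in\omega}\E X_i^+\le4W$. Second, if $\omega$ is optimal at time $t$, then $\sum_{i\in\omega}X_i^-\le t(\max\theta-\theta(\omega))$. So the last sum in \eqref{eq:flux} is at most
\begin{equation}\label{eq:weight}
8W+t\big(2\max\theta-\theta(\omega)-\theta(\omega')\big).
\end{equation}

For $\theta=\one_{\mathcal A}$, the quantity \eqref{eq:weight} equals $8W+t$. Thus $M(1-M)\,dt\le-(8W+t)\,dM$ as measures. While $M>0$, the nonincreasing function $\ln\frac M{1-M}$ has derivative at most $-1/(8W+t)$ almost everywhere. Hence
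\[
M(t)\ \le\ \frac{q(\mathcal A)}{1-q(\mathcal A)}\cdot\frac{8W}{8W+t},
\]
which proves the first part.

For the second part, \eqref{eq:flux} and \eqref{eq:weight} give $\Var\theta(w_t)\,dt\le-(8W+2L)\,dM$ on $(0,1)$. We have $\theta(w)\ge\theta(w_t)$, and $x\mapsto(x-M(t))^2$ is $2L$-Lipschitz on $[\min\theta,\max\theta]$. So
\begin{equation}\label{eq:comp}
\Var\theta(w)\ \le\ \E\big(\theta(w)-M(t)\big)^2\ \le\ \Var\theta(w_t)+2L\big(M(0)-M(t)\big).
\end{equation}
The derivative of $\max_\omega(X(\omega)-t\theta(\omega))$ is $-\theta(w_t)$, so
\[
\mathcal G=\int_0^1\big(M(0)-M(t)\big)\,dt=-\int_0^1(1-t)\,dM(t).
\]
Integrating \eqref{eq:comp} against $2(1-t)\,dt$ on $(0,1)$ gives $\Var\theta(w)\le2(8W+2L)\mathcal G+4L\mathcal G$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}

\begin{proof}
The best revenue from one regular bidder who is served with probability $x$ is $R(x)=x\bar G^{-1}(x)$. This function is concave, and its derivative is the virtual value at $\bar G^{-1}(x)$. Parity requires the same $x$ on every type.

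For the first part, take two equally likely types, with values uniform on $[0,1]$ and on $[\varepsilon,1+\varepsilon]$. Myerson's mechanism sells with probabilities $1/2$ and $(1+\varepsilon)/2$, so $I=(1+o(1))\varepsilon^2/8$. Its revenue is $(1+\varepsilon+\varepsilon^2/2)/4$. The best revenue under parity is $\max_xx(1+\varepsilon/2-x)=(1+\varepsilon/2)^2/4$. Hence $\PoF=(1+o(1))\varepsilon^2/4$.

For the second part, give type $j$ the density proportional to $e^{v/(\varepsilon c_j)}$ on $[0,1]$. Uniformly for $t$ in compact subsets of $(0,\infty)$,
\[
R_j(1-\varepsilon t)=1+\varepsilon c_j\ln\varepsilon+\varepsilon(c_j\ln t-t)+o(\varepsilon).
\]
By concavity, the optimal $t$ for type $j$ tends to $c_j$, and the optimal common $t$ tends to $\bar c=\sum_jp_jc_j$. So parity loses $\varepsilon\sum_jp_jc_j\ln(c_j/\bar c)+o(\varepsilon)$. Since $W_j\to1$, we have $\OPT\to1$ and $r_j\to p_j$, and $I$ has the same expansion.
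\end{proof}

\subsection{Proof of Theorem~\ref{thm:beyond}}

\begin{proof}
\emph{MHR, upper bound.} We may assume $0<I\le1$. Let $\eta=\sqrt I/3$. We show each ad $i$ with probability $(1-\eta)\bar q_i$ on every type. Fix a type, put $K=\KL(q\|\bar q)$ and $\gamma=\min(1,K/(2\eta))$, and let $\delta=\sum_{i\ge0}((1-\gamma)q_i-\bar q_i)^+$.

The nonnegative terms $q_i\ln(q_i/\bar q_i)-q_i+\bar q_i$ sum to $K$. When $q_i>\bar q_i$, the term is at least $(q_i-\bar q_i)^2/(2q_i)\ge2\gamma((1-\gamma)q_i-\bar q_i)$. So $K\ge2\gamma\delta$. Also $\delta=0$ if $\gamma\in\{0,1\}$. In all cases $\delta\le\eta$.

With probability $(1-\eta)(1-\gamma)$, run Myerson's mechanism, but cancel each sale to $i$ with a fixed probability. Choose that probability so that this branch serves $i$ with total probability $(1-\eta)\min((1-\gamma)q_i,\bar q_i)$. The remaining deficits total at most $(1-\eta)(\gamma+\delta)\le1-(1-\eta)(1-\gamma)$, so the other branch can fill them free of charge. This mechanism is truthful.

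Let $M=\max_{k\ne i}X_k\ge0$. When $i$ wins Myerson's auction, it pays at most $v_i^*+M$, since $\phi_i(v)-v$ is nondecreasing. Its winning probability is nonincreasing in $M$, so by \eqref{eq:mhr} its average payment per win is at most $v_i^*+\E M\le(e+1)W$. The canceled sales have probability at most $\delta$. The loss on this type is therefore at most $(\eta+\gamma+(e+1)\eta)W$. Averaging over types gives $\PoF\le(e+2)\eta+I/(2\eta)\le4\sqrt I$.

\medskip
\emph{MHR, lower bound.} For $c\in[1/3,2/5]$, take one advertiser with density $1$ on $[0,c]$ and $4$ on $(c,c+(1-c)/4]$. The density is nondecreasing, so the distribution is MHR. The virtual value is at most $-1/5$ below $c$ and at least $1/6$ above $c$. Selling with probability $x$ thus loses at least $|x-(1-c)|/6$. Take two equally likely types, with $c=1/3$ and $c=1/3+\varepsilon$. Parity loses at least $\varepsilon/12$, while $\OPT\le1$ and $I=\Theta(\varepsilon^2)$.

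\medskip
\emph{Regular values.} Take $m$ equally likely types and $m$ advertisers, and let $\delta=m^{-1/2}$. Advertiser $j$ bids only on type $j$, with $\bar G(v)=(1-\delta v)/(1+v)$ on $[0,1/\delta]$. The revenue curve $R(x)=x(1-x)/(x+\delta)$ is concave, so the distribution is regular. Its maximizer is $x^*=\sqrt{\delta+\delta^2}-\delta\le\sqrt\delta$, and $R(x^*)\to1$ as $m\to\infty$. Hence $\OPT\to1$ and $I=x^*\ln m\to0$. Under parity, advertiser $j$ is shown with the same probability $x_j$ on all types, so $\sum_jx_j\le1$. The revenue is then at most $\frac1m\sum_jx_j/\delta\le m^{-1/2}$.
\end{proof}

\section{Limitations and Future Work}

The best constant in Theorem~\ref{thm:main} lies between $2$ and $5$, and we have not determined it. The constant in Theorem~\ref{thm:multi} is far too large for numerical use. Our bounds hold in the worst case and are most useful for moderate disparities or for protected ads with a small share. They do not recover the $5\%$ figure that \cite{CMV} measured on heavily skewed auctions.

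As in \cite{CMV}, values are independent given the type, the platform observes types, fairness holds in expectation, and budgets are not modeled explicitly. Evaluating the bound needs no bids, but computing the shifts does need the distributions. It would be useful to treat correlated values, budget constraints, and smooth heavy-tailed distributions such as the lognormal. Our position auctions are truthful, and the corresponding question for the generalized second-price auction remains.

\section{Conclusion}

For log-concave values, the fraction of its revenue that a platform owes to unequal ad delivery is at most a constant times the information that its ads reveal about the user's type. This holds for any number of advertisers and any number of intersectional types. In this model, the delivery records that expose a small disparity also certify, together with the revenue shares, that it is cheap to remove.

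\end{document}
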